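# Spare Robots Can Replace Noise in Distributed Planning for Cooperative Tasks with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the task execution game of Yazıcıoğlu, Bhat and Aksaray, robots on a grid choose their own trajectories to serve cooperative tasks with time windows. The equilibria can be arbitrarily poor, and the robots escape them through noisy best responses. We ask how many additional robots make the noise unnecessary.

Suppose that $k$ robots can complete all the tasks, that each window has at most $w$ steps, and that each task's value depends only on its total service or only on its peak number of robots. With a single station, we prove that $wk+1$ robots suffice: from every initial plan, best response with uniformly random tie-breaking completes all the tasks with probability one. This number is sharp for all $w\ge1$ and $k\ge2$. Random tie-breaking can take exponential time, so we also give a distributed algorithm that, under the same conditions, needs polynomially many rounds in expectation and never falls below the initial value.

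With several stations, $(2w-1)k+1$ robots at each station suffice, and for even $k$ this is sharp up to an additive $4(w-1)$. In particular, with one-step windows and an even number $s$ of stations, $s^2$ robots can be stuck on tasks that one robot per station could complete. Two per station would suffice if the robots could finish at any station.

## 1 Introduction

Robot teams in monitoring and logistics often have to gather at given places within given time windows. Yazıcıoğlu, Bhat and Aksaray [1], extending [2], model this *distributed task execution* (DTE) problem as a potential game whose actions are trajectories. They show that its Nash equilibria can be arbitrarily poor, and they therefore use log-linear learning [3]. As they point out, less noise gives better plans in the long run but slower escapes from poor equilibria.

They also find a case where no noise is needed. With one station, $n$ robots, and $m$ tasks that each take one robot one step, the price of anarchy is at most $\max(m/n,1)$. Hence $n\ge m$ robots make every equilibrium optimal. This uses a robot for every task, although one robot may be able to serve many, and it excludes cooperative tasks.

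Other work on poor equilibria keeps the team fixed. For submodular objectives, equilibria achieve half of the optimum [4], the worst ones are fragile [5], and this fragility has been exploited in two-player games [6]. Tasks that need several robots are not submodular. Coordinated deviations by groups are studied in [7].

In this paper, we keep the game and the unilateral updates and enlarge the team, in the spirit of resource augmentation [8]. **If $k$ centrally planned robots can complete all the tasks, how many best-responding robots are needed to do so?**

We break ties at random, as log-linear learning does in its zero-noise limit, and call a suboptimal recurrent class of this process a *trap*. Our upper bounds cover all tasks whose value is a nondecreasing function of the total service or of the peak number of robots. These include every task in the simulations and experiments of [1]. For windows of at most $w$ steps, we obtain the following.

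| Setting | Never trapped | Can be trapped |
|---|---|---|
| One station | $wk+1$ robots | $wk$ robots, for $k\ge2$ |
| Several stations | $(2w-1)k+1$ per station | $(2w-1)(k-2)+2$ per station, for even $k$ |

For given $k$ and $w$, these numbers do not depend on the number of tasks, their values, or the episode length. The transition in the first row is abrupt: for $k\ge4$, a team of $wk$ robots can be trapped at an arbitrarily small fraction of the optimum. The second row is a cost of returning to an assigned station. If robots may finish at any station, then a station that supplies $k_\sigma$ of the $k$ robots needs only $wk_\sigma+1$.

Our tools have classical sources. Fleet sizing for a fixed timetable is a chain covering problem, solved by augmenting paths in a bipartite graph [9, 10]. Our upper bound for one station and $w=1$ is close to that argument. The labels in our algorithm come from auction algorithms [11, 12], and their analysis resembles that of Hopcroft and Karp [13]. The additional difficulty here is that the timetable itself must change, through single-robot moves that preserve the value already secured. A different reconfiguration problem for unions of chains, with a prescribed target and one element changed at a time, is PSPACE-complete [14].

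Section 2 states the problem and Section 3 gives game theoretic preliminaries. Section 4 describes the action sets. Section 5 presents the algorithm and the single-station guarantee, and Section 6 shows that the guarantee is sharp. Section 7 treats several stations, and Section 8 concludes.

## 2 Problem Formulation

### 2.1 The game

We recall the model of [1]. Robots move on the free cells of a finite grid, and any number may share a cell. In one step, a robot stays put or moves to a free cell among its eight neighbors. Let $\operatorname{dist}$ be the resulting distance. An episode has $T$ steps. There is a set $S$ of stations, with $n_\sigma$ robots at station $\sigma$ and $n$ robots in total.

Each robot starts and ends at its own station. We call this *assigned return*. For comparison, we also consider *free return*, where a robot may end at any station. The two coincide when $|S|=1$.

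Task $j$ has a location $\ell_j$ and a window of at most $w$ consecutive times in $\{0,\dots,T-1\}$. Windows at the same location are disjoint. A *stay* of task $j$ is a pair $(\ell_j,t)$ with $t$ in its window. A trajectory *contains* this stay if it is at $\ell_j$ at times $t$ and $t+1$.

For a joint plan $\mathbf p$, the vector $\mathbf c_j(\mathbf p)$ counts the robots making each stay of task $j$. The task yields $v_j(\mathbf c_j(\mathbf p))\in[0,\bar v_j]$, where $v_j$ is nondecreasing. It is *completed* if it yields $\bar v_j$. The total value and the utilities are

$$f(\mathbf p)=\sum_j v_j(\mathbf c_j(\mathbf p)),\qquad U_i(\mathbf p)=f(\mathbf p)-f(\mathbf p_{-i}),$$

where $\mathbf p_{-i}$ omits robot $i$. The action set $A_i$ is a smallest nonempty set of feasible trajectories such that the stays of each feasible trajectory are all contained in some member of $A_i$.

### 2.2 Tasks and reference plans

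**Definition 1.** Task $j$ is *cumulative* if $v_j(\mathbf c)=\varphi_j(\sum_t c_t)$, and *synchronous* if $v_j(\mathbf c)=\varphi_j(\max_t c_t)$, for a nondecreasing function $\varphi_j$. Tasks of either kind are *count-based*. The *demand* $d_j$ is the least integer $d\ge0$ with $\varphi_j(d)=\bar v_j$.

The *simple* tasks of [1], which yield nothing if unserved and are completed by one stay, are count-based. So is every task with a one-step window.

A *reference plan* is a feasible plan for $k$ robots, $k_\sigma$ of them from station $\sigma$, that completes every task. The robots in the game do not know it. For each count-based task $j$, we fix $d_j$ of its stays in this plan, simultaneous if the task is synchronous. We call these the *reference stays*, counting stays by different robots separately. Their number is $M=\sum_j d_j\le kT$.

## 3 Game Theory Preliminaries

A unilateral change alters the deviator's utility and $f$ by the same amount. In each round of learning, one robot is picked uniformly at random. Under log-linear learning with noise $\epsilon>0$, denoted $\mathrm{LLL}_\epsilon$, it chooses each action with probability proportional to $\exp(U_i/\epsilon)$. As $\epsilon\to0$, this rule tends to $\mathrm{LLL}_0$, which chooses uniformly among the best responses. Under $\mathrm{LLL}_0$, the value $f$ never decreases.

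**Definition 2.** A *trap* is a closed communicating class of $\mathrm{LLL}_0$ consisting of suboptimal plans.

Traps are suboptimal sink equilibria [15], with ties allowed. A suboptimal strict Nash equilibrium is a trap. If every deviation from it loses at least $\gamma$, then $\mathrm{LLL}_\epsilon$ needs at least $e^{\gamma/\epsilon}/\max_i|A_i|$ rounds in expectation to leave it. Without traps, the time needed to reach an optimal plan stays bounded as the noise vanishes.

**Lemma 1.** *Suppose that every plan $\mathbf p$ can be turned into an optimal plan by unilateral changes along which $f\ge f(\mathbf p)$. Then there is no trap, and $\mathrm{LLL}_0$ reaches the optimal value and keeps it with probability one. Moreover, for each $\delta>0$ there are $K_\delta$ and $\epsilon_\delta>0$ such that, from every initial plan, $\mathrm{LLL}_\epsilon$ satisfies*

$$\Pr[\mathbf p(K)\text{ is optimal}]\ge1-\delta\quad\text{for all }K\ge K_\delta\text{ and }0\le\epsilon\le\epsilon_\delta .$$

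*Proof.* The value $f$ is constant on a closed communicating class, so every plan in the class is a Nash equilibrium. A unilateral change from such a plan that does not lower $f$ is therefore a best response, and it leads to a plan in the same class. By induction, the assumed sequence never leaves the class, so the class is optimal. A finite Markov chain enters a closed class with probability one.

Choose $K_\delta$ so that, from every start, $\mathrm{LLL}_0$ is optimal after $K_\delta$ rounds with probability at least $1-\delta/2$. By continuity, this probability is at least $1-\delta$ for all small $\epsilon$. For larger $K$, condition on $\mathbf p(K-K_\delta)$. ∎

The best response algorithm in [1] keeps the current action in case of a tie. With that convention, no number of robots is enough.

***Example 1*** (after Example 3 of [1]). Let $T=3$, and place three tasks with window $\{1\}$ next to a single station. Two are simple, and the third yields value only if two robots serve it. Divide any number of robots between the two simple tasks, serving both. No robot gains by moving, so the third task is never served.

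## 4 Structure of the Action Sets

We order the stays by

$$(\ell,t)\prec(\ell',t')\iff t'-t\ge\operatorname{dist}(\ell,\ell')+1 .$$

By the triangle inequality, this is a strict partial order. Let $E_\sigma$ be the set of permitted end cells for robots of station $\sigma$, which is $\{\sigma\}$ or $S$. The stay $(\ell,t)$ is *available* from $\sigma$ if

$$\operatorname{dist}(\sigma,\ell)\le t\quad\text{and}\quad \operatorname{dist}(\ell,E_\sigma)\le T-1-t. \tag{1}$$

**Lemma 2.** *A set of stays is contained in a feasible trajectory of robot $i$ if and only if it is a chain of stays available from its station. The set $A_i$ consists of exactly one trajectory for each maximal such chain.*

*Proof.* The order and (1) say precisely that there is time to reach the first stay, to travel between consecutive stays, and to finish after the last. Hence $A_i$ must contain a trajectory for each maximal chain. One for each suffices, and no trajectory contains two distinct maximal chains. ∎

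A robot that skips a stay gains one step. The next lemma uses these steps to absorb changes of service time.

**Lemma 3.** *Let $x_0\prec x_1\prec\dots\prec x_h$, and let $x_0'$ and $x_h'$ be stays of the same tasks as $x_0$ and $x_h$, respectively. Then $x_0'\prec x_h'$ in each of the following cases:*

*(a) $h\ge w$, and $x_h'$ is no earlier than $x_h$;*

*(b) $h\ge2w-1$.*

*Proof.* Let $D$ be the distance between the two locations. Adding the inequalities along the chain shows that $x_h$ is at least $D+h$ steps later than $x_0$. Replacing $x_0$ by $x_0'$ reduces this gap by at most $w-1$. Replacing $x_h$ by $x_h'$ does not reduce it in case (a), and reduces it by at most $w-1$ in case (b). In both cases, at least $D+1$ remains. ∎

## 5 Learning Dynamics

### 5.1 The Relay algorithm

The algorithm is run by robots that have the same permitted end cells. Its input is a multiset $Q$ of stays, called *slots*, that the robots should eventually make. Copies of the same stay are distinct and incomparable slots.

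Each robot keeps a *list*, which is a chain contained in its current trajectory. A list consists of some *old stays*, inherited from the initial plan, followed by some slots. Either part may be empty. Each slot is in at most one list. We require that no old stay be later than a slot of the same task.

A robot's *tip* is the last entry of its list if that entry is a slot, and the robot itself if the list is empty. For a slot $b$, let $C(b)=\{x\in Q:b\prec x\}$. For a robot $b$, let $C(b)$ be the set of slots available from its station. Every slot $x$ carries a label $\lambda(x)$, initially zero.

> **Relay** (one round)
>
> 1. Delete the old stays of every task whose slots are all listed.
> 2. Pick a robot $i$ uniformly at random.
> 3. If its list ends with an old stay, append an unlisted slot of the same task. If the two have the same time, the slot replaces the old stay.
> 4. Otherwise, let $b$ be its tip. If $C(b)\neq\emptyset$, choose $x\in C(b)$ with the smallest label, increase $\lambda(x)$ by one, and append $x$. If $x$ was in another list, move $x$ and everything after it from that list to the list of $i$.
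> 5. Robot $i$ switches to an action containing its list.

Step 5 is possible by Lemma 2. Indeed, the new list is a chain, and its entries satisfy the common end condition in (1). Its first entry satisfies the start condition, and hence so do the later ones. A robot that loses part of its list keeps its trajectory, so each round is a unilateral change. A chain contains at most one copy of each stay, so the plan is always worth at least as much as the listed entries alone.

**Lemma 4.** *Let $r\ge1$. Suppose that $Q$ can be partitioned into chains, each assigned to a station from which its slots are available, so that each station $\sigma$ of the $n$ participating robots receives at most $n_\sigma-r$ chains. Then the expected number of rounds until all slots are listed is at most $4n|Q|(|Q|+r)/r^2$.*

*Proof.* If $\lambda(x)>0$, define the *parent* of $x$ to be the tip $b$ from the most recent round in which $x$ was chosen in Step 4. A list is cut only immediately before the chosen slot. Hence $x$ still immediately follows its parent or, if the parent is a robot, is the first entry of that robot's list. It follows that distinct slots have distinct parents, and that no parent is currently a tip. Since $x$ had the smallest label when it was chosen and labels never decrease,

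$$\lambda(y)\ge\lambda(x)-1\quad\text{for all }y\in C(\text{parent of }x). \tag{2}$$

Let $L=\lceil2|Q|/r\rceil$, and consider the state after Step 1 of a round in which some slot is unlisted. Call a robot *productive* if its list ends with an old stay, or if its tip $b$ has a slot of label less than $L$ in $C(b)$. We claim that at least $r/2$ robots are productive.

Let $a$ be the number of unproductive robots, and let $X_h=\{x\in Q:\lambda(x)\ge h\}$. Fix $1\le h\le L$. Let $B$ consist of the tips of the unproductive robots and the parents of the slots in $X_{h+1}$. Then $|B|=a+|X_{h+1}|$. By (2) and the definition of a productive robot,

$$C(b)\subseteq X_h\quad\text{for all }b\in B. \tag{3}$$

Let $Q_\sigma$ be the union of the chains assigned to $\sigma$. Let $B_\sigma$ consist of the members of $B$ that are robots of $\sigma$ or slots in $Q_\sigma$. There are two cases.

*Case 1: $B_\sigma$ contains a robot.* Then $Q_\sigma\subseteq X_h$ by (3), so $|B_\sigma|\le|X_h\cap Q_\sigma|+n_\sigma$.

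*Case 2: $B_\sigma$ contains no robot.* In each chain, all members of $B$ except possibly the first lie in $X_h$, by (3). Hence $|B_\sigma|\le|X_h\cap Q_\sigma|+n_\sigma-r$.

An unlisted slot has label zero, so the station to which it is assigned falls under Case 2. Summing over the stations gives

$$a+|X_{h+1}|\le|X_h|+n-r .$$

Summing over $h=1,\dots,L$ gives $L(a-n+r)\le|Q|$. Thus $n-a\ge r/2$, as claimed.

Finally, consider the number of listed slots plus $\sum_x\min(\lambda(x),L)$. This quantity never decreases, is at most $|Q|(L+1)$, and increases whenever a productive robot is picked. Until all slots are listed, each round increases it with conditional probability at least $r/(2n)$. The expected number of rounds is therefore at most $2n|Q|(L+1)/r$, and $L+1\le2(|Q|+r)/r$. ∎

### 5.2 The number of robots

**Theorem 1.** *Suppose that all tasks are count-based, all windows have at most $w$ steps, and a reference plan exists. Let $r\ge1$, and assume one of the following:*

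*(a) there is one station and $n\ge wk+r$;*

*(b) return is free and $n_\sigma\ge wk_\sigma+r$ at every station.*

*Then the game has no trap, and the conclusions of Lemma 1 hold. Moreover, from any plan $\mathbf p$, Relay completes all the tasks within*

$$\frac{4nM(M+r)}{r^2} \tag{4}$$

*rounds in expectation, and $f\ge f(\mathbf p)$ throughout.*

*Proof.* It suffices to treat (b). For each task $j$ with $d_j\ge1$, let $z_j$ be the last time in its window with $\operatorname{dist}(\ell_j,S)\le T-1-z_j$. Let $Q$ contain $d_j$ copies of $(\ell_j,z_j)$. Initially, each robot lists all the stays of its trajectory as old stays. None of them is later than the slots of its task.

Match the reference stays of each task bijectively to its slots. Each slot is no earlier than its reference stay, so it is available from the station of that reference robot. Number the reference stays of each reference robot in time order, and divide them into $w$ classes by their number modulo $w$. By Lemma 3(a), the slots matched to one class form a chain. Station $\sigma$ thus receives at most $wk_\sigma\le n_\sigma-r$ chains, and Lemma 4 gives (4).

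The $d_j$ slots of task $j$ are simultaneous, so they complete the task whether it is cumulative or synchronous. An old stay disappears only when an identical slot replaces it or when all these slots are listed. Hence the value of the listed entries, initially $f(\mathbf p)$, never decreases. Once all slots are listed, all tasks are completed. Any terminating run supplies the sequence required by Lemma 1. ∎

The reference plan appears only in the analysis. The slots are computed from the task specifications, and the robots need not know $k$.

### 5.3 Convergence rate

With one station and $n=2wk$, we can take $r=wk$. Since $M\le kT$, the bound (4) is then at most $4(T/w)(T/w+1)$ updates per robot, whatever the size of the team.

Relay can also be used purely to break ties. If the picked robot is not playing a best response, it switches to one and Relay restarts from the new plan. Otherwise, it performs its Relay update.

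**Corollary 1.** *Under the assumptions of Theorem 1, every update of this process is a best response. If all value functions are integer-valued, the expected number of rounds until all tasks are completed is at most $\sum_j\bar v_j$ times (4).*

*Proof.* Let $f_0$ be the value at the last restart, and assume inductively that the current value is $f_0$. A Relay update gives $f\ge f_0$ by Theorem 1. It gives $f\le f_0$ because the robot was playing a best response. So the new action is also a best response. If $f_0$ is suboptimal, a restart must occur no later than the round in which Relay alone would finish. Each restart raises $f$ by at least one. ∎

Log-linear learning has no such bound, at any noise level.

***Example 2.*** Let $T=3$, and place a task with window $\{1\}$ in each of the nine cells within distance one of a single station. Eight are simple, and the ninth yields value only if $d$ robots serve it. Here $w=1$ and $k=M=d+8$. Take $n=2k\ge54$. By (4), Relay needs at most $8n$ rounds in expectation.

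Now start $\mathrm{LLL}_\epsilon$, for any $\epsilon\ge0$, with no robot at the ninth task. While fewer than $d-1$ robots serve that task, its action has utility zero and is chosen with probability at most $1/9$. Couple each update to an independent coin with heads probability $1/9$, so that during this period the action is chosen only on heads. At any fixed round, the number of robots whose latest coin is heads is dominated by $\mathrm{Bin}(n,1/9)$. Since $d-1\ge n/3$, Hoeffding's inequality and a union bound show that the task is completed within $K$ rounds with probability at most $Ke^{-8n/81}$.

## 6 Sharpness

If $k=1$, a single best response completes all the tasks. For every other $k$, the number $wk+1$ cannot be lowered.

**Theorem 2.** *Let $w\ge1$, $k\ge2$ and $k\le n\le wk$. There is an instance with one station, no obstacles, and simple tasks with windows of at most $w$ steps, in which $k$ robots can complete all the tasks but the $n$-robot game has a suboptimal strict Nash equilibrium.*

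*If $k\ge4$, replacing one task by a two-robot task makes the value of this equilibrium an arbitrarily small fraction of the optimum.*

*Proof.* First let $n=wk$. Set $D=n+w$, $H=2D+n-1$ and $T=2H+2$. Put the station at the origin of a sufficiently large grid, so that $\operatorname{dist}$ is the $\ell_\infty$ distance.

Choose directions $g_1,\dots,g_k\in\{\pm1\}^2$, indexed cyclically, by alternating between two directions and using a third for $g_k$ if $k$ is odd. Then $g_j\ne g_{j+1}$, so $\operatorname{dist}(xg_j,yg_{j+1})=x+y$ for $x,y\ge0$.

For $1\le j\le k$ and $0\le u<w$, let $x=x_{ju}=D+(j-1)w+u$. Both $x$ and $H-x$ lie in $[D,D+n-1]$. Create two simple tasks of value 1:

- the *early* task $(j,u)$ at $xg_j$, with window $\{x,\dots,x+w-1\}$;
- the *late* task $(j,u)$ at $(H-x)g_{j+1}$, with window $\{x+H+2-w,\dots,x+H+1\}$.

Add a simple *middle* task of value $1/2$ at $Dg_1$, with window $\{H\}$. Early windows end by time $H-n-1$, and late windows start no earlier than $H+n+2$. The early tasks have distinct locations, as do the late tasks. So windows at the same location are disjoint.

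*The reference plan.* Robot $j$ remains on the ray with direction $g_j$. It serves the early tasks $(j,u)$ at times $x_{ju}+u$, and the late tasks $(j-1,u)$ at times $x_{j-1,u}+H+2-w+u$. Within each group, consecutive stays are in adjacent cells and two steps apart. The first stay satisfies the start condition in (1), and the last satisfies the end condition. All these cells are within distance $n-1$ of $Dg_j$, so the robot can also remain at $Dg_j$ from time $H$ to $H+1$. Robot 1 thereby completes the middle task.

*The equilibrium.* Robot $(j,u)$ serves the early task $(j,u)$ at time $x$ and the late task $(j,u)$ at time $x+H+1$. Its utility is 2. Any trajectory serving both tasks needs at least $x+H+(H-x)=T-2$ moves and two stays. It therefore has exactly these two stays, at exactly these times, and by Lemma 2 only one action does so. Every other action misses one of the two tasks. Since the other robots already complete their own tasks, such an action earns at most $3/2$. The equilibrium is strict and misses the middle task.

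For a smaller team, delete some robots together with their pairs of tasks. Both arguments remain valid.

If $k\ge4$, then $g_1=g_3$, so reference robots 1 and 3 meet at the middle task. Let that task yield an arbitrary value $V$ for two robots and nothing for one. The equilibrium remains strict, and it earns $2n$ out of $2n+V$. ∎

In the last instance, two robots alone could earn almost all the value. So Theorem 1 needs a reference plan that completes *all* the tasks. It also needs some restriction on the value functions as soon as $w=2$.

***Example 3.*** Fix any $n\ge2$. Let $T=10$, with one station at the origin, no obstacles, and three tasks that yield nothing unless completed:

- a task of value 1 at $(2,2)$, completed by $n$ robots at time 2 or by one robot at time 3;
- a task of value 1 at $(-2,-2)$, completed by $n$ robots at time 7 or by one robot at time 6;
- a simple task of value $1/2$ at $(2,2)$, with window $\{4\}$.

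Two robots can complete all three. Suppose instead that all $n$ robots serve the first task at time 2 and the second at time 7. Each has utility 2, and no other action serves both tasks. This is a suboptimal strict Nash equilibrium.

## 7 Several Stations

Under assigned return, a robot may be unable to take over the end of a list from another station and still get home. We can still run Relay within each station, but a station may then carry work that belongs to every reference robot.

**Theorem 3.** *Suppose that return is assigned, all tasks are count-based, all windows have at most $w$ steps, and there is a reference plan with $k$ robots. If $n_\sigma\ge(2w-1)k+1$ at every station, then the game has no trap and the conclusions of Lemma 1 hold.*

*Proof.* Fix a plan $\mathbf p$. Let $h_j$ be the total service of task $j$ if it is cumulative, and its peak number of robots if it is synchronous. Select $\min(h_j,d_j)$ of its stays in $\mathbf p$, simultaneous in the synchronous case. The selected stays alone are worth $f(\mathbf p)$. Link them injectively to reference stays of the same tasks.

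Each reference stay $y$ generates one or two slots, as follows.

- If a selected stay is linked to $y$, it becomes a slot. This slot belongs to the station of the robot making the stay, and starts in that robot's list.
- If no stay is linked to $y$, or if the task is synchronous and the linked stay has a different time from $y$, then a copy of $y$ becomes an unlisted slot. It belongs to the station of the reference robot making $y$.

Every slot is available from its station. The slots together complete every task: each $y$ generates a slot, and for a synchronous task it generates one at the time of $y$.

Group the slots of station $\sigma$ by the reference robot making $y$ and by the position of $y$, modulo $2w-1$, among that robot's reference stays. Slots in one group that come from different reference stays are comparable by Lemma 3(b). Two slots from the same reference stay have the same location and different times, so they are also comparable. Thus the slots of $\sigma$ form at most $(2w-1)k<n_\sigma$ chains.

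Apply Lemma 4 to each station in turn, with $r=1$ and no old stays. This gives a finite sequence of unilateral changes after which all slots are listed. The selected stays remain listed throughout, so $f\ge f(\mathbf p)$, and Lemma 1 applies. ∎

The proof shows that, for each station, it is enough to count the reference robots that serve a task reachable from that station. Our last result shows that a station which supplies only one reference robot can need nearly the full amount.

**Theorem 4.** *Let $w\ge1$, and let $s\ge2$ be even. There is an instance with obstacles, $s$ stations, assigned return, and simple tasks with windows of at most $w$ steps, in which one robot per station can complete all the tasks but the game with $(2w-1)(s-2)+2$ robots per station has a suboptimal strict Nash equilibrium.*

*Proof.* Let $\Delta=6w$, $H=2^{s/2+2}\Delta$ and $T=2H+2$. The free cells are those with $|x|+|y|=H/2$. They form a cycle of length $2H$, which we identify with $\mathbb Z_{2H}$.

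Place stations at $2^i\Delta$ and $2^i\Delta+H$ for $1\le i\le s/2$. For fixed $i$, the numbers $|2^i-2^j|\Delta$ are distinct and less than $H/4$. Hence the distances from any station to the $s$ stations are distinct multiples of $\Delta$, including $0$ and $H$.

Consider an ordered pair of stations $(\sigma,a)$, possibly equal, and let $D=\operatorname{dist}(\sigma,a)$. If $D\in\{0,H\}$, allow only $u=0$ and put $x_0=a$. Otherwise, allow $|u|\le w-1$, and let $x_u$ be the cell within distance $w-1$ of $a$ whose distance from $\sigma$ is $D+u$. For each allowed triple $(\sigma,a,u)$, create a robot at $\sigma$ and two simple tasks of value 1:

- a task at $x_u$, whose window is the integer interval with endpoints $D+u$ and $D+2u$;
- a task at $x_u+H$, whose window is that interval shifted by $H+1$.

Each station receives $(2w-1)(s-2)+2$ robots. Add one simple task of value $1/2$ at some station, with window $\{1\}$.

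*The reference plan.* The robot of station $a$ serves all the tasks near $a$. For each $\sigma$, it makes a sweep that stays at $x_u$ at time $D+2u$, for increasing $u$. We call $D$ the center of this sweep. It makes similar sweeps, with times shifted by $H+1$, for the second tasks of the pairs $(\sigma,a+H)$.

A sweep with center $Z$, including the travel from $a$ and back, fits in the time interval $[Z-3w+3,\,Z+3w-2]$. So do the windows of its tasks. The sweeps with centers $0$, $H$, $H+1$ and $2H+1$ are single stays at $a$. Apart from the pair $H$ and $H+1$, any two centers differ by at least $\Delta=6w$. Hence the sweeps are compatible with one another and with a stay at $a$ at time 1. Since stations are at least $\Delta$ apart, this also shows that windows at the same location are disjoint.

*The equilibrium.* Robot $(\sigma,a,u)$ serves its two tasks at times $D+u$ and $D+u+H+1$. Their locations are antipodal, so every closed walk from $\sigma$ through both needs at least $2H=T-2$ moves. As in Theorem 2, exactly one action serves both tasks. It earns 2, and every other action earns at most $3/2$. The equilibrium is strict and misses the task of value $1/2$. ∎

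For $w=1$, Theorems 3 and 4 match exactly. When one robot at each of an even number $s$ of stations can complete the tasks, $s$ robots per station can be trapped, while $s+1$ cannot. Under free return, two per station suffice by Theorem 1(b).

## 8 Conclusion

For count-based tasks that $k\ge2$ robots from one station can complete, $wk+1$ is the exact team size from which the DTE game is guaranteed to have no traps. From that size on, best response with random tie-breaking reaches the optimum, and Relay does so in polynomially many rounds in expectation. With several stations and one-step windows, assigned return can raise the required team from linear to quadratic in the number of stations.

For several stations and $w\ge2$, our bounds differ by $4(w-1)$ robots per station, and closing this gap remains open. Another direction is to determine which value functions beyond the count-based ones admit a bound in terms of $w$ and $k$. The tasks with ordered stages considered in [1] are a natural first case.
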